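# The Slowest Decay of a Disturbance in a String-Stable Platoon of Adaptive Cruise Control Vehicles

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The decay of a disturbance is studied in a linear platoon of identical adaptive cruise control vehicles. The powertrain response is any stable one with finite time moments, and the magnitude of the vehicle-to-vehicle transfer function is below one at every nonzero frequency. After a change in the leader's speed, the peak acceleration of car $n$ is known to fall as $n^{-1/2}$ if the acceleration-feedback gain is below its maximum allowable value. At the maximum, the decay is shown to depend on the powertrain. When the gains are constant and the product of sensitivity and headway time is 2 (the value used by Davis) or sufficiently near 2, the possible laws are exactly $n^{-1/3},n^{-1/4},\dots,n^{-1/9}$. Thus $n^{-1/9}$ is the best rate that string stability guarantees for this controller. Minimum-phase powertrains, with or without dead time, give $n^{-1/3}$ at the maximum gain. Every other choice of constant gains also has a slowest power law, but no such limit exists when the gain may depend on frequency.

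**Keywords:** adaptive cruise control, string stability, mechanical response, decay rate, order barrier

## 1. Introduction

String stability prevents the energy of a disturbance from growing along a platoon of adaptive cruise control (ACC) vehicles. The restrictions it places on headway and controller have been examined by many authors (see Seiler et al., 2004; Middleton and Braslavsky, 2010; Farnam and Sarlette, 2018). The criterion does not itself say how fast a disturbance disappears.

Davis (2013) addressed that question for a general mechanical response. He found that the peak acceleration of car $n$ behaves as $\mathrm{erf}[T_a/(4t_2\sqrt n)]$, where $T_a$ is the duration of the leader's unit acceleration and the time $t_2$ is independent of the powertrain. At the maximum allowable acceleration-feedback gain, however, $t_2=0$ and the formula predicts no decay. This is also the point at which the headway is as short as the low-frequency stability condition permits.

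Related decay laws are known for convolution powers. The largest term of the $n$th power of a normalized finite sequence with more than one nonzero term is of order $n^{-1/m}$ for some integer $m$ (Randles and Saloff-Coste, 2015, building on Thomée, 1965). Causality does not limit $m$, since every $m\ge3$ occurs for finite Blaschke products (Borichev et al., 2024). In numerical analysis the corresponding order is limited by stability (Dahlquist, 1963), but the limit for general rational approximations grows with their degree (Wanner et al., 1978). These results supply no exponent valid for all powertrains.

Here I determine the best such exponent for Davis's controller. Stability of the powertrain itself forces $m\le9$, however complicated the response, and $m=9$ occurs. The same bound holds for feedback of the spacing error through a stable filter. I know of no earlier bound of this kind.

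The assumptions are stated in Sec. 2, and Sec. 3 relates the peak acceleration to the transfer function. Minimum-phase responses are treated in Sec. 4. The bound $m\le 9$ is proved in Sec. 5 and attained in Sec. 6. Other constant gains and frequency-dependent gains are considered in Secs. 7 and 8. Sec. 9 contains the conclusions.

## 2. Model

As in Davis (2013), the desired acceleration is

$$a^d=\frac{\alpha}{h}[x_{lead}-x-D]-\alpha v+k[v_{lead}-v]-\xi a, \tag{1}$$

with $\alpha,h,k>0$. I measure time in units of the headway time $h$, so that from now on $\alpha$ and $k$ stand for $\alpha h$ and $kh$. Davis's values are $\alpha=2$, $k=1$.

Call a transfer function *admissible* if it is the Laplace transform of a real measure on $[0,\infty)$ whose total variation has finite moments of all orders. The response $g(t)$ of the acceleration to a unit step in $a^d$ is assumed to have an admissible transform

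$$\Lambda(s)=\int e^{-st}\,dg(t),\qquad \Lambda(0)=1. \tag{2}$$

Dead times, lags, damped resonances and inverse response are all allowed. A frequency-dependent gain is an admissible $\xi(s)$, acting on $a$ by convolution. Let

$$N=\alpha+ks,\qquad \rho=\frac{\alpha+(\alpha+k)s+\xi s^2}{N}=1+s+\frac{(\xi-k)s^2}{N},\qquad \Delta=s^2+\rho N\Lambda. \tag{3}$$

The transfer function from one vehicle to the next is $G=N\Lambda/\Delta$. It satisfies

$$\frac1G=1+\frac{\alpha s+s^2(\xi+1/\Lambda)}{N}, \tag{4a}$$

$$1-\rho G=\frac{s^2}{\Delta}. \tag{4b}$$

The platoon is called *string stable* if, for some $c>0$,

$$|\Delta(s)|\ge c(1+|s|)^2,\quad \mathrm{Re}\,s\ge0, \tag{5a}$$

$$|G(i\omega)|<1,\quad \omega\ne0. \tag{5b}$$

Eq. (5a) expresses the stability of a single vehicle. When $\Lambda$ vanishes at infinity, it says only that $\Delta$ has no zero in the closed right half-plane. Eq. (5b) is Davis's criterion. Under these conditions $G$ is smooth up to the imaginary axis, $G=O(1/|s|)$, and $|G|<1$ for $\mathrm{Re}\,s>0$.

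Expansion of Eq. (4a) gives

$$\log G=-s+t_2^2s^2+O(s^3),\qquad t_2^2=\frac{\xi_{max}-\xi(0)}{\alpha},\qquad \xi_{max}=\frac\alpha2+k-1. \tag{6}$$

Hence string stability requires $\xi(0)\le\xi_{max}$. Define the *order* $m$ and the real number $\gamma\neq0$ by

$$\log G=-s+\gamma s^m+O(s^{m+1}), \tag{7}$$

with $m=\infty$ if there is no such term. Equivalently, $G-e^{-s}\sim\gamma s^m$. Below the maximum gain $m=2$, and at the maximum $m\ge3$.

## 3. Peak acceleration

Let the leader's acceleration $a_0(t)$ be bounded and of finite duration, with total speed change $V\ne0$ and Fourier transform $A_0(\omega)$. For a platoon initially in equilibrium,

$$a_n(t)=\frac1{2\pi}\int G(i\omega)^nA_0(\omega)e^{i\omega t}\,d\omega,\qquad P_n=\sup_t|a_n(t)|. \tag{8}$$

The following is a continuous-time form of the local limit theorem of Randles and Saloff-Coste (2015). The proof is the usual van der Corput argument.

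**Lemma 1.** *Suppose the platoon is string stable with finite $m$, and let $w_n=(|\gamma|n)^{1/m}$. Uniformly in $z$,*

$$w_na_n(n+w_nz)\to VH(z),\qquad H(z)=\frac1{2\pi}\int\exp[izu+\mathrm{sgn}(\gamma)(iu)^m]\,du. \tag{9}$$

*In particular $P_n\sim c_m|V|(|\gamma|n)^{-1/m}$, where $c_m=\sup|H|$ is positive, finite and depends only on $m$.*

*Proof.* Fix a small $\delta>0$. The range $|\omega|\ge\delta$ in Eq. (8) contributes an exponentially small amount. The range $|\omega|\le R/w_n$, multiplied by $w_n$, converges uniformly in $z$ to the part $|u|\le R$ of $VH$. It remains to bound the range $R/w_n\le|\omega|\le\delta$.

For even $m$, Eq. (5b) forces $\gamma i^m<0$. Then $|G|^n\le\exp(-n|\gamma|\omega^m/2)$ on this range, which suffices.

For odd $m$, put $\Phi(\omega)=n\log G(i\omega)+i\omega t$. On each half of the range, $\mathrm{Im}\,\Phi''$ has one sign, and

$$|\Phi''|\le2|\mathrm{Im}\,\Phi''|,\qquad |\mathrm{Im}\,\Phi''|\ge\kappa^2,\qquad \kappa=w_nR^{m/2-1}.$$

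The interval where $|\mathrm{Im}\,\Phi'|<\kappa$ has length at most $2/\kappa$. On each of the at most two remaining intervals, $|\Phi'|\ge\kappa$ and

$$\int\frac{|\Phi''|}{|\Phi'|^2}\,d\omega\le2\int\frac{|\mathrm{Im}\,\Phi''|}{(\mathrm{Im}\,\Phi')^2}\,d\omega\le\frac2\kappa.$$

Since $|e^\Phi|\le1$ and $A_0,A_0'$ are bounded, integration by parts gives $\int A_0e^\Phi d\omega=O(1/\kappa)$, uniformly in $t$. After multiplication by $w_n$ this tends to zero as $R\to\infty$.

The same estimates control the tails of $H$. Finally, $H(0)>0$, and for odd $m$ a change in the sign of $\gamma$ only reflects $H$. ∎

The problem is therefore to find which values of $m$ a powertrain can produce.

## 4. Minimum-phase response

A function $f$ is *positive real* if it is analytic for $\mathrm{Re}\,s>0$, has nonnegative real part there, and is real for real $s$. The Herglotz–Nevanlinna representation (Akhiezer, 1965) takes the form

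$$f(s)=\frac{c}{s}+\int_{[0,\infty)}\frac{s}{1+us^2}\,d\sigma(u),\qquad c=\lim_{s\downarrow0}sf(s)\ge0, \tag{10}$$

where $\sigma$ is a positive measure. In particular, $f-c/s$ is also positive real. I use the following classical consequence.

**Lemma 2.** *If $f$ is positive real and $f(s)=\sum_{j=0}^J(-1)^j\sigma_js^{2j+1}+o(s^{2J+1})$ as $s\downarrow0$, then $c=0$ and $\sigma_j=\int u^jd\sigma$ for $j\le J$.*

*Proof.* Clearly $c=0$. Once the moments of order below $j$ have been identified,

$$f(s)-\sum_{l<j}(-1)^l\sigma_ls^{2l+1}=(-1)^js^{2j+1}\int\frac{u^j}{1+us^2}\,d\sigma(u). \tag{11}$$

Monotone convergence as $s\downarrow0$ identifies the next one. ∎

The first application uses the mechanism behind Dahlquist's (1963) barrier and the rigidity theorem of Burns and Krantz (1994).

**Theorem 1.** *Suppose $\Lambda$ has no zero with $\mathrm{Re}\,s>0$; a dead time is allowed. If the platoon is string stable with a constant or frequency-dependent gain and $\xi(0)=\xi_{max}$, then $m=3$ and*

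$$\gamma=\frac16+\frac{k/2-\mu-\xi'(0)}{\alpha}>0,\qquad \mu=\int_0^\infty[1-g(t)]\,dt. \tag{12}$$

*Proof.* Since $1/\Lambda=1+\mu s+O(s^2)$, Eq. (4a) gives $-\log G=s-\gamma s^3+O(s^4)$ with the expression in Eq. (12). The function $G$ has no zero in the open right half-plane, so $-\log G$ is positive real. By Lemma 2, $\gamma=\int u\,d\sigma\ge0$. Equality would put all of $\sigma$ at $u=0$ and give $G=e^{-s}$, contrary to Eq. (5b). ∎

In this case $H(z)=3^{-1/3}\mathrm{Ai}(-3^{-1/3}z)$, so

$$P_n\sim(\max\mathrm{Ai})\,|V|\,(3\gamma n)^{-1/3},\qquad \max\mathrm{Ai}\approx0.536. \tag{13}$$

The main peak is followed by an undershoot whose size tends to about 78% of the peak.

For example, take $\alpha=2$, $k=\xi=1$ and a first-order lag $\tau$. Then $G=(2+s)/(2+3s+2s^2+\tau s^3)$, which is string stable for $\tau\le2/3$, and $\gamma=5/12-\tau/2$.

## 5. Arbitrary stable response

When $\Lambda$ has zeros in the right half-plane, $\log G$ is singular there and the preceding argument fails. The main result is as follows.

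**Theorem 2.** *There is an absolute constant $\varepsilon>0$ such that the following hold whenever $|\alpha-2|<\varepsilon$, $k>0$ and $\xi$ is constant.*

*(a) Every string-stable platoon has $m\le9$, and hence $P_n=O(n^{-1/9})$.*

*(b) At $\xi=\xi_{max}$, each of the values $m=3,4,\dots,9$ occurs in a string-stable platoon with a stable, strictly proper, rational $\Lambda$.*

The constant in the $O$ term depends on the powertrain. Part (b) is proved in Sec. 6.

For part (a), note that a stable powertrain has no poles in the right half-plane. Hence $\Delta$ is finite there, and Eq. (4b) shows that $1-\rho G$ has no zeros for $\mathrm{Re}\,s>0$. At $\alpha=2$ and $\xi=\xi_{max}=k$, the function $\rho$ is simply $1+s$.

**Lemma 3.** *Let $G$ be analytic for $\mathrm{Re}\,s>0$ and real for real $s$, with $|G|<1$ and $(1+s)G\ne1$ throughout. If $G(s)=e^{-s}+\beta s^9+o(s^9)$ as $s\downarrow0$, then $\beta<0$.*

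*Proof.* The function $(1+G)/(1-G)$ is positive real, with $c=2$ in Eq. (10). Therefore

$$X=\frac{1+G}{1-G}-\frac2s \tag{14}$$

is positive real. Define

$$F=\frac{1+X}{1-X}=\frac{G+s-1}{1-(1+s)G}. \tag{15}$$

By hypothesis $F$ has no poles, and $\mathrm{Re}\,X\ge0$ gives $|F|\ge1$. Also $F\to1$ as $s\downarrow0$. Thus $\log F$ is positive real, whatever zeros $G$ has. (Taking a logarithm to impose a stability constraint is a familiar device in the design of stable controllers; see Ganesh and Pearson, 1986.)

Let $F_*$ denote Eq. (15) with $e^{-s}$ in place of $G$. Then

$$F-F_*=\frac{s^2(G-e^{-s})}{[1-(1+s)G][1-(1+s)e^{-s}]}=\frac{4(G-e^{-s})}{s^2}\,[1+O(s)]. \tag{16}$$

To expand $\log F_*$, write $F_*=e^sE(-s)/E(s)$ with $E=2(e^s-1-s)/s^2$. From $sE'=(s-2)E+2$, the function $y=E'/E=\sum y_js^j$ satisfies $sy'+3y+sy^2-sy=1$. Hence $y_0=1/3$ and

$$(j+3)y_j=y_{j-1}-\sum_{l=0}^{j-1}y_ly_{j-1-l}.$$

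This gives

$$y_1,\dots,y_6=\frac1{18},\ \frac1{270},\ -\frac1{3240},\ -\frac1{13608},\ -\frac1{2041200},\ \frac1{874800}.$$

The odd function $\log F_*=s-2\sum_jy_{2j}s^{2j+1}/(2j+1)$ is therefore

$$\log F_*=\frac s3-\frac{s^3}{405}+\frac{s^5}{34020}-\frac{s^7}{3061800}+O(s^9). \tag{17}$$

By Eq. (16), $\log F=\log F_*+4\beta s^7+o(s^7)$. Lemma 2 now shows that

$$\sigma_0=\frac13,\qquad \sigma_1=\frac{\sigma_0}{135},\qquad \sigma_2=\frac{\sigma_1}{84},\qquad \sigma_3=\frac{\sigma_2}{90}-4\beta \tag{18}$$

are moments of a positive measure on $[0,\infty)$. The Cauchy–Schwarz inequality requires $\sigma_3\ge\sigma_2^2/\sigma_1=\sigma_2/84$. Since $90>84$, it follows that $\beta<0$. ∎

*Proof of Theorem 2(a).* If $m\ge10$, including $m=\infty$, then $\xi=\xi_{max}$ and $G=e^{-s}+o(s^9)$. For $\alpha=2$ this contradicts Lemma 3.

Suppose that no $\varepsilon$ works. Then there are string-stable platoons with $\alpha_\nu\to2$, arbitrary $k_\nu$, and $m_\nu\ge10$. Write

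$$\tanh\frac s2=\sum_{j\ge0}(-1)^j\tau_js^{2j+1},\qquad |s|<\pi. \tag{19}$$

The positive real functions $Z_\nu=(1-G_\nu)/(1+G_\nu)$ agree with this series through $s^9$. By Eq. (11), for $s>0$,

$$0\le Z_\nu(s)-\sum_{j\le3}(-1)^j\tau_js^{2j+1}\le\tau_4s^9. \tag{20}$$

By Montel's theorem a subsequence of the $G_\nu$ converges locally uniformly to a function $G$. Eq. (20) passes to the limit, so $G$ is nonconstant, $|G|<1$, and $Z=(1-G)/(1+G)$ is positive real.

Apply Lemma 2 and Eq. (11) to $Z$. The middle member of Eq. (20), divided by $s^9$, then has a limit $\tau'\le\tau_4$ as $s\downarrow0$. Thus

$$G=e^{-s}+\beta s^9+o(s^9),\qquad \beta=2(\tau_4-\tau')\ge0.$$

On the other hand, $\xi_\nu-k_\nu=\alpha_\nu/2-1\to0$ and $|N_\nu|\ge\alpha_\nu$, so $\rho_\nu\to1+s$ locally uniformly. The function $1-(1+s)G$ is a limit of the zero-free functions $1-\rho_\nu G_\nu$, and its expansion shows that it is not identically zero. By Hurwitz's theorem it has no zeros. This contradicts Lemma 3. ∎

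The bound extends to controllers of the form $a^d=K(s)e$, where $e=x_{lead}-x-D-v$ is the spacing error. Suppose $K$ is rational with no poles in $\mathrm{Re}\,s\ge0$, that $K=O(s)$ at infinity, and that $K(0)=\alpha>0$. The loop is then that of Eq. (1) with $\xi=k=1$ and the admissible response $K\Lambda/(\alpha+s)$. By Eq. (6), a string-stable platoon has either $m=2$ or $\alpha=2$. Hence $m\le9$ for every such controller, regardless of its order.

## 6. Powertrains with slow decay

A simple example precedes the general construction. With Davis's parameters and $\xi=1$, two lags and an inverse response give

$$\Lambda=\frac{1-s/4}{(1+s/2)(1+s/12)},\qquad G=\frac{24-6s}{24+18s+6s^2+s^3}. \tag{21}$$

The cubic is stable and $|G(i\omega)|^{-2}=1+\omega^6/(576+36\omega^2)$. The platoon is therefore string stable, without any secondary maximum in $|G|$. Since $G-e^{-s}\sim-s^5/480$, the peak acceleration falls only as $n^{-1/5}$.

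*Proof of Theorem 2(b).* The plan is to prescribe $|F|$ on the imaginary axis and recover the powertrain from Eq. (15).

*Step 1: a family of string-stable platoons.* Fix $p\in\{1,2,3,4\}$. For a continuous positive function $r$ on $[0,1]$ with $r(0)=1$, put

$$M_r(\omega)=1+\frac{\omega^{2p}}{(1+\omega^2)^{p-1}}\;r\!\left(\frac1{1+\omega^2}\right), \tag{22a}$$

$$\sigma_j(r)=\frac1\pi\int_0^\infty\frac{\log M_r(\omega)}{\omega^{2j+2}}\,d\omega,\qquad 0\le j<p. \tag{22b}$$

Suppose $r$ is a polynomial. Spectral factorization gives a real rational $F$, without zeros or poles in $\mathrm{Re}\,s\ge0$, such that $|F(i\omega)|^2=M_r(\omega)$ and $F(0)=1$. Since $M_r\sim\omega^2$ and $F$ is positive for $s>0$, we have $F/s\to1$ at infinity. The maximum principle applied to $1/F$ gives $|F|\ge1$ for $\mathrm{Re}\,s\ge0$.

The function $Q=F+1-s$ is stable and proper, with $Q(0)=2$. Set $\eta=\alpha/2-1$, $\xi=\xi_{max}=k+\eta$ and

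$$\Lambda=\frac{Q}{N-\eta Q}. \tag{23}$$

This response is strictly proper and has $\Lambda(0)=1$. It is stable if $|\eta|\sup|Q|<\alpha$. Only seven functions $Q$ will be needed, none depending on $k$, so this holds after decreasing $\varepsilon$. Eqs. (3) and (4a) give

$$G=\frac{F+1-s}{1+(1+s)F},\qquad \Delta=\frac{N}{N-\eta Q}\,[1+(1+s)F]. \tag{24}$$

The bracket equals 2 at $s=0$ and behaves as $s^2$ at infinity. It has no zero elsewhere in the closed right half-plane, because $|(1+s)F|>1$ there. Thus Eq. (5a) holds. Eq. (5b) follows from the identity

$$|1+(1+i\omega)F|^2-|F+1-i\omega|^2=\omega^2(|F|^2-1). \tag{25}$$

Eq. (24) is the inverse of Eq. (15), and $1-(1+s)G\sim s^2/2$, so Eq. (16) applies. Consequently $m-2$ is the order of vanishing of $\log F-\log F_*$ at the origin.

For $s>0$ the Poisson formula reads

$$\log F(s)=\frac1\pi\int_0^\infty\frac{s\log M_r(\omega)}{s^2+\omega^2}\,d\omega,$$

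which is Eq. (10) with $u=\omega^{-2}$. Together with $\mathrm{Re}\log F(i\omega)\sim r(1)\omega^{2p}/2$, it gives

$$\log F=\sum_{j<p}(-1)^j\sigma_j(r)s^{2j+1}+\tfrac12(-1)^pr(1)s^{2p}+O(s^{2p+1}). \tag{26}$$

*Step 2: adjustment of the moments.* Let $d=\min(p,3)$, and let $\sigma^*$ consist of the first $d$ of the numbers $1/3$, $1/405$, $1/34020$. I claim that every vector sufficiently near $\sigma^*$ equals $(\sigma_j(r))_{j<d}$ for some positive polynomial $r$ with $r(0)=1$.

The three numbers are the moments of orders 0, 1 and 2 of the measure with masses

$$\frac{68}{420},\ \frac{55}{420},\ \frac{17}{420}\qquad\text{at}\qquad u_1,u_2,u_3=\frac1{270},\ \frac1{135},\ \frac1{45}. \tag{27}$$

Choose continuous functions $B_l(\omega)\ge0$, supported close to $u_l^{-1/2}$, with $\pi^{-1}\int_0^\infty B_l\,\omega^{-2}d\omega=1$. Take $r_0(z)=e^{-Lz}$. By dominated convergence, $\sigma_j(r_0)\to0$ as $L\to\infty$. For positive $b_1,b_2,b_3$, the equation

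$$\log M_r=\log M_{r_0}+\sum_lb_lB_l,\qquad \omega\ge0,$$

defines a continuous positive $r$ with $r(0)=1$.

The moments of this $r$ are an affine function of $(b_l)$. For large $L$ and narrow $B_l$, that function is arbitrarily close to the map $(b_l)\mapsto(\sum_lb_lu_l^j)_{j<d}$, which has rank $d$. By Eq. (27), there is therefore a closed ball about $\sigma^*$, of radius $2\delta$ say, and a continuous family $r_y$, indexed by the points $y$ of the ball, such that $r_y$ has moment vector $y$.

Replace each $r_y$ by its Bernstein polynomial of one common, large degree. This preserves positivity, the value at 0, and continuity in $y$. The family is compact, so the approximation is uniform. Within the family and its approximants,

$$|\log M_r-\log M_{\tilde r}|\le C\min(1,\omega^{2p})\sup|r-\tilde r|.$$

Hence the new moment vector is $y+\zeta(y)$, with $\zeta$ continuous and $|\zeta|\le\delta$. For any target $y_0$ within $\delta$ of $\sigma^*$, the map $y\mapsto y_0-\zeta(y)$ takes the ball into itself. A fixed point, which exists by Brouwer's theorem, proves the claim.

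*Step 3: the seven orders.* Compare Eqs. (17) and (26).

For $m=4,6,8$, take $p=1,2,3$, respectively, with moments $\sigma^*$. The two series first differ at $s^{2p}$.

For $m=3,5,7$, take $p=4$ and change only $\sigma_0$, $\sigma_1$ or $\sigma_2$, respectively, by a small amount from $\sigma^*$.

For $m=9$, take $p=4$ with moments $\sigma^*$. The series agree through $s^6$, so $m\ge9$, and part (a) gives $m=9$. ∎

## 7. Other constant gains

**Theorem 3.** *Consider string-stable platoons with constant $\xi$.*

*(a) For each $\alpha,k>0$ there is a finite bound on $m$ that holds for all powertrains.*

*(b) For nondecreasing $g(t)$, a single finite bound holds for all gains and all such powertrains.*

*(c) If both the gains and the powertrain are unrestricted, every odd $m\ge3$ occurs.*

*Proof.* For (a) and (b), suppose there is a sequence with $m_\nu\to\infty$, where $m_\nu=\infty$ is allowed. We may assume $m_\nu\ge5$, so that $\xi=\xi_{max}$.

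For each $J$, the function $Z_\nu=(1-G_\nu)/(1+G_\nu)$ eventually agrees with Eq. (19) through $s^{2J+1}$. By Eq. (11), for $s>0$ it then differs from the sum of the first $J$ terms by at most $\tau_Js^{2J+1}$. Hence $Z_\nu\to\tanh(s/2)$ for $0<s<\pi$. Vitali's theorem gives $G_\nu\to e^{-s}$ locally uniformly in the right half-plane.

Put $(a,b,\theta)=(\alpha,k,\xi)/(1+\xi)$. Then $a/2+b=1$ and

$$\rho=\frac{a+(a+b)s+\theta s^2}{a+bs}. \tag{28}$$

In case (a) these numbers are fixed. In case (b), Eq. (4a) and $m\ge5$ imply

$$\frac1\Lambda=1+(1+\xi)\left[\frac{2+b}{6}\,s+\frac{1+b}{12}\,s^2\right]+O(s^3). \tag{29}$$

Here $dg$ is a probability measure, and its variance is the square of the coefficient of $s$ minus twice the coefficient of $s^2$. Therefore

$$1+\xi\ge\frac{6(1+b)}{(2+b)^2}\ge\frac43,$$

so $1/4\le\theta<1$. Along a subsequence, $(a,b,\theta)$ converges to a limit with $\theta\neq0$.

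In both cases, Eq. (4b) and Hurwitz's theorem show that $1-\rho(s)e^{-s}$, formed with the limiting $\rho$, has no zero for $\mathrm{Re}\,s>0$.

However, as $|s|\to\infty$, either $|\rho|\to\infty$, or else $\theta=0$ in case (a) and $\rho\to(a+b)/b>1$. For a large integer $l$, a branch of $\log\rho$ on the disk $|s-2\pi il|\le l$ is $O(\log l)$ and has derivative $O(1/l)$. The map $s\mapsto2\pi il+\log\rho(s)$ is thus a contraction of the disk. Its fixed point satisfies $e^s=\rho(s)$ and $\mathrm{Re}\,s=\log|\rho(s)|>0$. This contradiction proves (a) and (b).

For (c), let $G$ be the Padé approximant to $e^{-s}$ with numerator degree $l\ge0$ and denominator degree $l+2$. Its error has exact order $m=2l+3$, and it has no poles for $\mathrm{Re}\,s\ge0$ (Ehle, 1973). On the imaginary axis, the squared modulus of the denominator minus that of the numerator is an even polynomial of degree $2l+4$ that is $O(\omega^{2l+3})$. It is therefore a positive multiple of $\omega^{2l+4}$, and Eq. (5b) holds.

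The function $X$ of Eq. (14) is then bounded for $\mathrm{Re}\,s\ge0$, with $X(0)=0$. Choose $0<\alpha<2$ with $\alpha\sup|X|<2$, and set $k=1-\alpha/2$, $\xi=0$. Solving Eq. (4a) gives

$$\Lambda=\frac{sG}{(1-G)(1-\alpha X/2)},\qquad \Delta=\frac{sN}{(1-G)(1-\alpha X/2)}. \tag{30}$$

This $\Lambda$ is rational, stable and strictly proper, with $\Lambda(0)=1$, and $\Delta$ satisfies Eq. (5a). ∎

## 8. Frequency-dependent gain

Davis (2013) introduced a frequency-dependent gain to suppress oscillations without changing $t_2$. By Theorem 1, no such gain can make the decay slower than $n^{-1/3}$ in a string-stable platoon with a minimum-phase powertrain. For general powertrains, a filter with two poles is enough to remove the bounds of Theorems 2(a) and 3(a).

**Theorem 4.** *For any $\alpha,k>0$ and any odd $m\ge3$, there are a stable rational powertrain and a stable filter $\xi(s)$ with at most two poles for which the platoon is string stable and has order $m$.*

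*Proof.* Take the platoon of Eq. (30), and denote its quantities by $\alpha_1,k_1,N_1,\Lambda_1,\Delta_1$, with $\alpha_1<\alpha$. Let $\chi=(1-\alpha_1/\alpha)/(1+Ts)$. Since $\Lambda_1$ is bounded and continuous with $\Lambda_1(0)=1$, a large $T$ gives $\sup|\chi\Lambda_1|<1$ in the right half-plane. Define

$$\Lambda=\frac{N_1\Lambda_1}{N(1-\chi\Lambda_1)},\qquad \xi(s)=\frac{\alpha_1k-\alpha k_1+N\chi}{N_1}. \tag{31}$$

Both functions are stable and strictly proper, and $\Lambda(0)=1$. Substitution gives

$$\frac{\alpha s+s^2(\xi+1/\Lambda)}{N}=\frac{\alpha_1s+s^2/\Lambda_1}{N_1},$$

so $G$ is unchanged, by Eq. (4a). Finally, $\Delta=\Delta_1/(1-\chi\Lambda_1)$ satisfies Eq. (5a). ∎

## 9. Conclusions

The $n^{-1/2}$ law for peak acceleration is independent of the mechanical response, but it does not extend to the maximum allowable gain. For Davis's values of sensitivity and headway, the best law valid for all string-stable constant gains and all admissible powertrains is $P_n=O(n^{-1/9})$. The exponent cannot be improved, even for finite-dimensional powertrains. Table 1 collects the results.

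At the maximum gain, a response composed of lags and dead times gives $n^{-1/3}$, with the constant in Eq. (13). Slower laws require right-half-plane zeros and exact tuning. All the laws are asymptotic in $n$, and they exclude the case in which a secondary maximum of $|G|$ equals one. The constant $\varepsilon$ in Theorem 2 and the bounds in Theorem 3 come from compactness and are not explicit. I have not determined whether a nondecreasing $g(t)$ can give $m>3$ with constant gains.

**References**

Akhiezer, N. I., 1965. The Classical Moment Problem. Oliver and Boyd, Edinburgh.

Borichev, A., Fouchet, K., Zarouf, R., 2024. On the Fourier coefficients of powers of a finite Blaschke product. arXiv:2401.17520.

Burns, D. M., Krantz, S. G., 1994. Rigidity of holomorphic mappings and a new Schwarz lemma at the boundary. Journal of the American Mathematical Society 7, 661-676.

Dahlquist, G., 1963. A special stability problem for linear multistep methods. BIT 3, 27-43.

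Davis, L. C., 2013. The effects of powertrain mechanical response on the dynamics and string stability of a platoon of adaptive cruise control vehicles. arXiv:1301.1959.

Ehle, B. L., 1973. A-stable methods and Padé approximations to the exponential. SIAM Journal on Mathematical Analysis 4, 671-680.

Farnam, A., Sarlette, A., 2018. About strong string stability of a vehicle chain with time-headway control. arXiv:1810.12610.

Ganesh, C., Pearson, J. B., 1986. Design of optimal control systems with stable feedback. In Proceedings of the American Control Conference.

Middleton, R. H., Braslavsky, J. H., 2010. String instability in classes of linear time invariant formation control with limited communication range. IEEE Transactions on Automatic Control 55 (7), 1519-1530.

Randles, E., Saloff-Coste, L., 2015. On the convolution powers of complex functions on Z. Journal of Fourier Analysis and Applications 21, 754-798.

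Seiler, P., Pant, A., Hedrick, K., 2004. Disturbance propagation in vehicle strings. IEEE Transactions on Automatic Control 49 (10), 1835-1841.

Thomée, V., 1965. Stability of difference schemes in the maximum-norm. Journal of Differential Equations 1, 273-292.

Wanner, G., Hairer, E., Nørsett, S. P., 1978. Order stars and stability theorems. BIT 18, 475-489.

**Table 1.** The order $m$ in $P_n\sim \mathrm{const}\cdot n^{-1/m}$ for string-stable platoons at the maximum gain.

| Powertrain | Controller | Order |
|---|---|---|
| Minimum phase, dead time allowed | Constant or frequency-dependent gain | 3 |
| Any admissible | Constant gain, $\alpha h$ equal or close to 2 | Exactly the values $3,\dots,9$ |
| Any admissible | Any fixed constant gains | Bounded |
| Nondecreasing step response | All constant gains | Bounded uniformly |
| Any admissible | Frequency-dependent gains with two poles | Unbounded |
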